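# The Optimal Size of Growing Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity estimators based on samples become accurate when the samples grow with the sets they represent, and their analysis assumes that a sample is uniform given its size. We ask how closely the size of such a sample can follow a prescribed schedule $k(n)$, when the sample is built in one pass and the cardinality $n$ is not known in advance.

For streams without repetitions, we find for every schedule the stochastically smallest uniform sample that always has at least $k(n)$ elements. For $k(n)=\lceil n^c\rceil$, $0<c<1$, it has $\mathcal O(1)$ spare elements on average, with an explicit exponential tail.

The answer changes if the sample must be independent of the order of the stream, as hash-based samples usually are. Among such samplers that treat all elements alike, unbounded growth can be guaranteed only by keeping everything. The mean square deviation of the size from $n^c$ is at least $(c^2-o(1))n^c$ for infinitely many $n$. A simple threshold rule attains this constant. It also has stochastically the fewest spare elements among all mergeable samplers that meet the schedule at least as often.

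## Introduction

A random subset $\mathsf S$ of a finite set is *uniform* if, given $|\mathsf S|=j$, all subsets of size $j$ are equally likely. Martínez, Viola and Wang [8] estimate many similarity measures from uniform samples of random size. Their bias and variance vanish when the samples grow with the sets, and they propose to obtain this growth without knowing the cardinalities. Suppose then that we want $k(n)$ elements from a set of unknown cardinality $n$:

- Can a one-pass sample be exactly uniform and be certain to have $k(n)$ elements?
- If so, how many spare elements must it carry?
- What changes if the sample must not depend on the order of the elements?
- Which sampling scheme has the most predictable size?

Reservoir sampling [12] and Broder's samples [2] settle the case of constant $k$. For growing $k$, Gemulla, Lehner and Haas [4] showed that a reservoir cannot be enlarged uniformly without returning to the data, and Al-Kateb, Lee and Wang [1] enlarge it at the expense of uniformity. Meng [9] samples a fixed fraction of the data using a waiting list, with a small probability of failure.

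The scheme proposed in [8] is Affirmative Sampling [7], whose samples are not exactly uniform. Its basic version starts with the first $k_0$ distinct elements and grows whenever a new hash value is among the $k_0$ best so far. So if its size is still $k_0$, it consists of the first $k_0$ elements. MaxGeomHash [5] gives order-independent, mergeable samples of expected size $\Theta(\log n)$ or $\Theta(n^c)$, and general frameworks for data-dependent thresholds appear in [3, 11]. As far as we know, the optimal distribution of the size has not been determined before, with or without order independence.

## Applications

The size of a sample governs its accuracy and its cost: a small sample gives a poor estimate, and a large one slows every later comparison.

- **Growing reservoirs.** From a stream without repetitions we can supply, at every time $n$, an exactly uniform sample of exactly $\lceil\sqrt n\,\rceil$ elements, storing fewer than $1.26$ extra elements on average (Theorem 1). This does not contradict [4], because the schedule is fixed beforehand and the number of extra elements has no constant worst-case bound.
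- **Hash samples of size $k(|A|)$.** Suppose that $A$ is read without repetitions and a failure probability $\delta$ is allowed. Then its $\lceil |A|^c\rceil$ elements of smallest hash value can be found with $\mathcal O(\log(|A|/\delta))$ extra elements, without knowing $|A|$ in advance (Corollary 1).
- **Similarity estimation.** The sampler of Theorem 4 accepts repetitions and any order. Its samples can be merged, and they give an exactly unbiased estimator of the Jaccard index (Corollary 2).

## A Few Technicalities

We count stored elements only. Other memory is unrestricted, but a discarded element cannot be recovered. A *schedule* is a sequence of integers with $1\le k(n)\le n$.

Let $x_1,x_2,\dots$ be distinct elements and $X_n=\{x_1,\dots,x_n\}$. A *one-pass sampler* is a sequence of uniform subsets $\mathsf S_n\subseteq X_n$ with $\mathsf S_{n+1}\subseteq \mathsf S_n\cup\{x_{n+1}\}$. It *guarantees* $k$ if $|\mathsf S_n|\ge k(n)$ almost surely for all $n$. Choosing $k(n)$ elements of $\mathsf S_n$ at random then gives a uniform sample of exactly that size.

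Write $F_n(j)=\mathbb P\{|\mathsf S_n|\ge j\}$. By uniformity, the probability that $|\mathsf S_{n+1}\cap X_n|\ge j$ is

$$F_{n+1}^-(j):=\Big(1-\frac j{n+1}\Big)F_{n+1}(j)+\frac j{n+1}F_{n+1}(j+1),\qquad 0\le j\le n+1 .$$

**Lemma 1.** *For each $n\ge1$, let $F_n$ be the tail function of a distribution on $\{0,\dots,n\}$. These are the size distributions of a one-pass sampler if and only if $F_n(j)\ge F^-_{n+1}(j)$ for all $1\le j\le n$.*

*Proof.* Necessity follows from $\mathsf S_{n+1}\cap X_n\subseteq\mathsf S_n$.

For sufficiency, note that the inequality also holds for $j=0$ and $j=n+1$. Start with $\mathsf S_1$ of the required distribution. When $x_{n+1}$ arrives and $|\mathsf S_n|=s$:

1. Draw $V$ uniformly from $(F_n(s+1),F_n(s)]$.
2. Find the $j$ with $F_{n+1}(j+1)<V\le F_{n+1}(j)$.
3. If $V\le F^-_{n+1}(j)$, keep $j$ random elements of $\mathsf S_n$. Otherwise keep $j-1$ random elements and add $x_{n+1}$.

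There are always enough elements, because $V\le F_n(i)$ implies $s\ge i$. In the first case of step 3 we have $V\le F_n(j)$. In the second, $j\ge1$ and $V\le F_{n+1}(j)\le F^-_{n+1}(j-1)\le F_n(j-1)$.

Unconditionally $V$ is uniform on $(0,1]$, so $j$ has tail function $F_{n+1}$. Given $j$, the new element is added with probability $j/(n+1)$. Given $V$, the old elements kept form a uniform subset of $X_n$. Hence $\mathsf S_{n+1}$ is uniform. ∎

Now let $\mathcal U$ be a countably infinite domain. An *order-independent sampler* is a random map $X\mapsto\mathsf S(X)\subseteq X$ on the finite subsets of $\mathcal U$, whose distribution is invariant under renaming the elements, and such that

$$\mathsf S(Y)\cap X\subseteq \mathsf S(X)\qquad\text{whenever }X\subseteq Y. \tag{1}$$

Condition (1) is the one-pass requirement, since $X$ may be read first. The invariance holds for schemes based on an ideal hash function. It makes $\mathsf S(X)$ uniform, with a size $K_n$ whose distribution depends only on $n=|X|$.

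The sampler is *mergeable* if, in addition, $\mathsf S(X\cup Y)=\mathsf S(\mathsf S(X)\cup\mathsf S(Y))$. This is Plott's path independence [10]. The next lemma, a Neyman–Pearson argument, says that a mergeable sample cannot reach size $j$ more abruptly than a Bernoulli sample does.

**Lemma 2.** *Let $\mathsf S$ be mergeable, $1\le j\le n\le m$ and $0<g\le1$. If $\mathbb P\{K_m\ge j\}\ge\mathbb P\{\mathrm{Bin}(m,g)\ge j\}$, then $\mathbb P\{K_n\ge j\}\ge\mathbb P\{\mathrm{Bin}(n,g)\ge j\}$.*

*Proof.* First we show that

$$\mathsf S(W)\subseteq X\subseteq W\ \Longrightarrow\ \mathsf S(X)=\mathsf S(W). \tag{2}$$

Condition (1) gives $\mathsf S(W)\subseteq\mathsf S(X)$ and $\mathsf S(\mathsf S(X))=\mathsf S(X)$. Hence $\mathsf S(W)=\mathsf S(W\cup X)=\mathsf S(\mathsf S(W)\cup\mathsf S(X))=\mathsf S(X)$.

Take $\Omega\subset\mathcal U$ with $N>m$ elements. For $r\in\{n,m\}$, let $\mathbb P_r$ be the distribution under which $X$ is a uniform $r$-subset of $\Omega$, independent of $\mathsf S$. Knowing the map $\mathsf S$, we test the elements of $\Omega$ one at a time for membership in $X$.

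Let $W$ be $\Omega$ minus the elements found absent so far. In a first phase, while $\mathsf S(W)$ has an untested element, we test the first such element in a fixed order. Each element found present belongs to $\mathsf S(X)$, by (1). When the phase ends we have $\mathsf S(W)\subseteq X\subseteq W$, so by (2) the elements found present are exactly those of $\mathsf S(X)$. In a second phase we test the remaining elements in the fixed order.

Given $\mathsf S$, the sequence of answers puts the sets $X$ in bijection with the binary words of length $N$ having $r$ ones. This word is therefore uniform and independent of $\mathsf S$. Cut it after its $j$-th one, at position $t$. The event $E=\{|\mathsf S(X)|\ge j\}$ says that this one was found in the first phase. So $E$ is determined by $\mathsf S$ and the prefix, by a rule that does not involve $r$.

A given prefix has probability $\binom{N-t}{r-j}/\binom Nr$. Its likelihood ratio $\rho(t)$, of $\mathbb P_m$ to $\mathbb P_n$, is thus proportional to $\binom{N-t-n+j}{m-n}$, which is nonincreasing in $t$.

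Fix $0<g'<g$, and put $t_0=\lfloor g'N\rfloor$ and $G=\{t\le t_0\}$. For large $N$ we have $\rho(t_0)>0$. Since $(\mathbf 1_E-\mathbf 1_G)(\rho(t)-\rho(t_0))\le0$,

$$\mathbb P_m\{E\}-\mathbb P_m\{G\}\le\rho(t_0)\big(\mathbb P_n\{E\}-\mathbb P_n\{G\}\big).$$

Here $\mathbb P_r\{E\}=\mathbb P\{K_r\ge j\}$, and $\mathbb P_r\{G\}\to\mathbb P\{\mathrm{Bin}(r,g')\ge j\}$ as $N\to\infty$. By hypothesis the left side is eventually positive. Hence $\mathbb P\{K_n\ge j\}\ge\mathbb P\{\mathrm{Bin}(n,g')\ge j\}$, and we let $g'\uparrow g$. ∎

Without mergeability there is still an inequality of Cramér–Rao type. The variable $Y$ in its proof is a discrete version of the stochastic integral that Last and Molchanov [6] use for hull operators. The term $w$ vanishes in their setting, but need not vanish here.

**Lemma 3.** *Let $S$ be a fixed map with $S(X)\subseteq X$ that satisfies (1) on the subsets of a finite set $\Omega$. Let $X$ contain each element of $\Omega$ independently with probability $p\in(0,1)$. The mean $\mu(p)$ and variance $v(p)$ of $K=|S(X)|$ satisfy*

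$$p\,\mu'(p)\le\sqrt{\frac{\mu(p)\,v(p)}{1-p}} .$$

*Proof.* Let $\xi_x$ be the indicator of $x\in X$, and let $D_xf=f(X\cup\{x\})-f(X\setminus\{x\})$. We use the elementary identities

$$\mathbb E\{(\xi_x-p)f\}=p(1-p)\,\mathbb E\{D_xf\},\qquad \mu'=\sum_x\mathbb E\{D_xK\}.$$

Let $u_x$ be the indicator of $x\in S(X\cup\{x\})$, which does not depend on $\xi_x$. For $x\ne y$ put $e_{xy}=-D_xu_y$. By (1) this is $0$ or $1$, and it depends on neither $\xi_x$ nor $\xi_y$. Then

$$K=\sum_x\xi_xu_x,\qquad D_xK=u_x-\sum_{y\ne x}\xi_ye_{xy}.$$

Thus $a:=p\mu'\le p\sum_x\mathbb E\{u_x\}=\mu$. We may assume $a>0$. Define

$$Y=\sum_x(\xi_x-p)u_x,\qquad w=p^2\sum_{x\ne y}\mathbb E\{e_{xy}e_{yx}\}\ge0 .$$

We have $\mathbb E\{Y\}=0$. Since $D_xD_y(u_xu_y)=e_{xy}e_{yx}$,

$$\mathbb E\{Y^2\}=(1-p)\mu+(1-p)^2w\le(1-p)(\mu+w).$$

If $\xi_y=e_{yx}=1$, then $u_x=0$. Therefore

$$u_xD_xK=D_xK+(1-u_x)\sum_{y\ne x}\xi_ye_{xy}\ \ge\ D_xK+\sum_{y\ne x}\xi_ye_{xy}e_{yx},$$

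and so $\mathbb E\{YK\}=p(1-p)\sum_x\mathbb E\{u_xD_xK\}\ge(1-p)(a+w)$. By Cauchy–Schwarz,

$$v\ge(1-p)\frac{(a+w)^2}{\mu+w}\ge(1-p)\frac{a^2}\mu .$$

The last step uses $(a+w)/(\mu+w)\ge a/\mu$, which holds because $a\le\mu$. ∎

## Results

Throughout, $0<c<1$ is fixed and $\lambda$ is the positive root of

$$1-e^{-\lambda}=c\lambda .$$

We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. We begin with streams without repetitions.

**Theorem 1.**

*(a) Every schedule $k$ is guaranteed by a one-pass sampler $\mathsf S^*$ that is optimal at all times at once: every one-pass sampler $\mathsf S$ guaranteeing $k$ satisfies*

$$\mathbb P\{|\mathsf S_n|\ge j\}\ge\mathbb P\{|\mathsf S^*_n|\ge j\}\qquad\text{for all } n \text{ and } j .$$

*(b) Let $k(n)=\lceil\kappa(n)\rceil$, where $1\le\kappa(n)\le n$ and $0\le\kappa(n+1)-\kappa(n)\le c\,\kappa(n)/n$. The algorithm of Lemma 1 guarantees $k$ with $|\mathsf S_n|$ distributed as*

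$$\min\big(n,\ \lceil\kappa(n)+\eta/\lambda\rceil\big),$$

*where $\eta$ is exponential with mean $1$. In particular, $\mathbb E\{|\mathsf S_n|\}\le k(n)+1/(c\lambda)$ for all $n$.*

Part (b) applies to $\kappa(n)=n^c$, and to $\kappa(n)=1+\ln n$ with $c=0.7$. For $c=1/2$ we have $\lambda=1.593\ldots$ and $1/(c\lambda)<1.26$.

*Proof.* (a) Give the positions of the stream independent uniform keys in $[0,1]$. Let $B_m$ consist of the $k(m)$ elements of $X_m$ with smallest keys. Put

$$\mathsf S_n^N=\bigcup_{n\le m\le N}(B_m\cap X_n),\qquad \mathsf S_n^*=\bigcup_{m\ge n}(B_m\cap X_n).$$

The keys are the sampler's own random numbers, so using the keys of future positions requires no knowledge of future elements. These sets are uniform, by symmetry in the first $n$ keys. Also $B_n\subseteq\mathsf S_n^*$ and $\mathsf S^*_{n+1}\cap X_n\subseteq\mathsf S^*_n$. So $\mathsf S^*$ is a one-pass sampler guaranteeing $k$.

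Each $B_m\cap X_n$ is an initial segment of $X_n$ in the order of the keys. Hence, for $n<N$,

$$|\mathsf S_n^N|=\max\big(k(n),\,|\mathsf S^N_{n+1}\cap X_n|\big).$$

This is a queueing recursion of Lindley's type, running backwards in time. The tail function $F_n^N(j)$ of $|\mathsf S^N_n|$ thus equals $1$ for $j\le k(n)$, and equals $(F_{n+1}^N)^-(j)$ for $k(n)<j\le n$.

Any sampler guaranteeing $k$ has $F_n(j)=1$ for $j\le k(n)$, and has $F_n\ge F_{n+1}^-$. In particular $F_N\ge F_N^N$. The map $F\mapsto F^-$ is monotone, so backward induction gives $F_n\ge F_n^N$. Now let $N\to\infty$.

(b) The proposed tail function is $F_n(j)=\min(1,e^{-\lambda(j-1-\kappa(n))})$ for $j\le n$. The condition of Lemma 1 is trivial if $j\le\kappa(n)+1$. Otherwise $j/(n+1)\ge\kappa(n)/n$, and

$$\frac{F^-_{n+1}(j)}{F_n(j)}\le e^{\lambda(\kappa(n+1)-\kappa(n))}\Big(1-\frac j{n+1}(1-e^{-\lambda})\Big)\le e^{c\lambda\kappa(n)/n}\,e^{-c\lambda\kappa(n)/n}=1 .$$

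Finally, $\lceil\kappa(n)+\eta/\lambda\rceil-k(n)\le\lceil\eta/\lambda\rceil$, which has mean $1/(1-e^{-\lambda})=1/(c\lambda)$. ∎

**Corollary 1.** *Let $k$ be as in Theorem 1(b) and $0<\delta<1$, and give the elements independent uniform hash values. At time $n$, among the stored elements and $x_n$, keep the $k(n)+\lceil\lambda^{-1}\ln(2n^2/\delta)\rceil$ of smallest hash value, or all of them if there are fewer. With probability at least $1-\delta$, at every time $n$ the stored set contains the $k(n)$ elements of $X_n$ of smallest hash value.*

*Proof.* Define $\mathsf S^*$ using the hash values as keys. By Theorem 1, $|\mathsf S_n^*|$ exceeds the capacity at time $n$ with probability at most $\delta/(2n^2)$. These probabilities sum to less than $\delta$. If the capacity is never exceeded, the initial segment $\mathsf S_n^*$ is stored at every time $n$, by induction. ∎

The explicit sampler of Theorem 1(b) is asymptotically optimal for power schedules. For linear schedules the behaviour changes.

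**Theorem 2.**

*(a) For $k(n)=\lceil n^c\rceil$, uniformly in the integers $j\ge n^c$,*

$$\mathbb P\{|\mathsf S_n^*|>j\}=e^{-\lambda(j-n^c)}+o(1).$$

*(b) For $k(n)=\lceil pn\rceil$ with $0<p<1$, the variable $(|\mathsf S_n^*|-pn)/\sqrt{p(1-p)n}$ converges in distribution to $|Z|$.*

*Proof.* For $j<n$, consider the element of rank $j+1$ in $X_n$. Let $\theta$ be its key and $R_m$ its rank in $X_m$. Then $\theta$ has distribution $\mathrm{Beta}(j+1,n-j)$, and given $\theta$ the increments of $R_m$ are independent $\mathrm{Bernoulli}(\theta)$ variables. By construction,

$$|\mathsf S_n^*|>j\iff R_m\le k(m)\text{ for some }m\ge n .$$

(a) Theorem 1 gives the upper bound $e^{-\lambda(j-n^c)}$. It therefore suffices to prove the lower bound along sequences with $j-n^c\to x\in[0,\infty)$.

Put $m=n+\lfloor tn^{1-c}/c\rfloor$, so that $m^c-n^c\to t$. Since $\theta n^{1-c}\to1$ in probability, the finite-dimensional distributions of $R_m-R_n$ converge to those of a Poisson process $\Pi(t)$ of rate $1/c$. The condition $R_m\le k(m)$ means $R_m-1<m^c$. Using finite sets of times $t$ that increase to the rationals, we get

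$$\liminf\mathbb P\{|\mathsf S_n^*|>j\}\ge\mathbb P\{\tau<\infty\},$$

where $D(t)=x+\Pi(t)-t$ and $\tau=\inf\{t:D(t)<0\}$.

This is a classical ruin probability. By the choice of $\lambda$, the process $e^{-\lambda D(t)}$ is a martingale, and it is bounded by $1$ up to time $\tau$. If $\tau<\infty$ then $D(\tau)=0$, and otherwise $D(t)\to\infty$. Optional stopping gives $\mathbb P\{\tau<\infty\}=e^{-\lambda x}$.

(b) Take $j=\lfloor pn+y\sqrt{p(1-p)n}\rfloor$ with $y>0$ and $n$ large. Now let $\tau$ be the first $m\ge n$ with $R_m\le\lceil pm\rceil$. Since $R_m/m\to\theta$ almost surely, $\theta<p$ implies $\tau<\infty$.

The difference $R_m-\lceil pm\rceil$ starts positive and falls by at most one per step, so $R_\tau=\lceil p\tau\rceil$. Given $R_n,\dots,R_m$, the key $\theta$ has distribution $\mathrm{Beta}(R_m,m+1-R_m)$. Hence, uniformly in $m\ge n$,

$$\mathbb P\{\theta<p\mid\tau=m\}=\mathbb P\{\mathrm{Bin}(m,p)\ge\lceil pm\rceil\}=\tfrac12+o(1).$$

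It follows that

$$\mathbb P\{\tau<\infty\}=(2+o(1))\,\mathbb P\{\theta<p\}=(2+o(1))\,\mathbb P\{\mathrm{Bin}(n,p)>j\}\to\mathbb P\{|Z|>y\}.\qquad ∎$$

The exponent $\lambda$ cannot be improved by storing a non-uniform set. Suppose that an algorithm can output a uniform $\lceil m^c\rceil$-subset at every time $m$. At time $n$ it must hold the part of that subset lying in $X_n$, whose size is distributed as $|B_m\cap X_n|$. So when $j-n^c\to x$, it holds more than $j$ elements with probability at least $\mathbb P\{D(t)<0\}-o(1)$, for each $t$. For $t=x/(1-e^{-\lambda}/c)$, Cramér's theorem gives $\mathbb P\{D(t)<0\}=e^{-\lambda x+o(x)}$ as $x\to\infty$.

We turn to order-independent samplers. For them, guaranteed growth forces the sample to be the whole set.

**Theorem 3.** *If an order-independent sampler guarantees an unbounded schedule, then $\mathsf S(X)=X$ almost surely for every $X$.*

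*Proof.* Otherwise there are a set $W$ and an element $x\notin W$ with $\mathbb P\{x\notin\mathsf S(W\cup\{x\})\}=\varepsilon>0$. Call $y\notin W$ *rejected* if $y\notin\mathsf S(W\cup\{y\})$. By invariance, every $y\notin W$ is rejected with probability $\varepsilon$.

Fix $r\ge1$. Among $\lceil r/\varepsilon\rceil$ elements outside $W$, at least $r$ are rejected on average. So some fixed set $I$ of $r$ elements is entirely rejected with positive probability. On that event, (1) gives $\mathsf S(W\cup I)\subseteq W$. Thus $k(|W|+r)\le|W|$ for all $r$, and the schedule is bounded. ∎

A hidden, order-dependent buffer does not help. Suppose only that the *reported* sample $\mathsf R(X)$ is a function of $X$ and the random bits, has an invariant distribution, and has at least $k(|X|)$ elements. After reading $X$, the algorithm must hold $\bigcup_{Y\supseteq X}(\mathsf R(Y)\cap X)$. This map satisfies (1), so Theorem 3 applies to it.

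We must therefore accept some probability of falling short. Let $h:\mathcal U\to[0,1]$ have independent uniform values, and fix thresholds $1=g_1\ge g_2\ge\dots>0$. The *staircase sample* $\mathsf T(X)$ contains the element of $X$ with the $j$-th smallest hash value exactly when that value is at most $g_j$. Let $L_n$ be its size when $|X|=n$. This is an adaptive threshold rule in the spirit of [3, 11]; our concern is its optimality.

**Theorem 4.**

*(a) The sampler $\mathsf T$ is mergeable, and $\mathbb P\{L_n\ge j\}=\mathbb P\{\mathrm{Bin}(n,g_j)\ge j\}$.*

*(b) Let $k$ be an unbounded schedule with $k(m+1)-k(m)\in\{0,1\}$. If a mergeable sampler satisfies $\mathbb P\{K_m\ge k(m)\}\ge\mathbb P\{L_m\ge k(m)\}$ for all $m\ge n$, then*

$$\mathbb P\{K_n\ge j\}\ge\mathbb P\{L_n\ge j\}\qquad\text{for all }j\ge k(n).$$

*(c) If $g_j=\min\big(1,(j+z\sqrt j)\,j^{-1/c}\big)$ with $z\ge0$, then $(L_n-n^c)/n^{c/2}$ converges in distribution to $c(Z+z)$. In particular, $\mathbb P\{L_n<n^c\}\to\Phi(-z)$.*

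*(d) Let $z>0$. Every mergeable sampler with $\limsup\mathbb P\{K_n<n^c\}\le\Phi(-z)$ satisfies*

$$\liminf_{n\to\infty}\mathbb P\{K_n\ge n^c+y\,n^{c/2}\}\ge\mathbb P\{c(Z+z)\ge y\}\qquad\text{for all }y\ge0 .$$

*Proof.* (a) Hash values increase with the rank and the thresholds do not. So $\mathsf T(X)$ is an initial segment of $X$, and it has at least $j$ elements exactly when at least $j$ hash values are at most $g_j$. Passing to a subset cannot increase a rank, which gives (1).

Suppose $\mathsf T(W)\subseteq X\subseteq W$ and $|\mathsf T(W)|=s$. The first $s$ elements of $X$ and $W$ agree. The next element of $X$, if there is one, has hash value at least that of the next element of $W$, which exceeds $g_{s+1}$. So $\mathsf T(X)=\mathsf T(W)$. Applying this to $\mathsf T(A\cup B)\subseteq\mathsf T(A)\cup\mathsf T(B)\subseteq A\cup B$ proves mergeability.

(b) We may assume $j\le n$. Choose $m\ge n$ with $k(m)=j$, and apply Lemma 2 with $g=g_j$.

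(c) For $j=\lceil n^c+yn^{c/2}\rceil$ we have $g_j\to0$ and

$$ng_j=(j+z\sqrt j)(n^c/j)^{1/c}=j+(z-y/c)\,n^{c/2}+\mathcal O(1).$$

By (a) and the central limit theorem, $\mathbb P\{L_n\ge j\}\to\Phi(z-y/c)=\mathbb P\{c(Z+z)\ge y\}$.

(d) Use the thresholds of (c) with a parameter $z'\in(0,z)$, and take $k(n)=\lceil n^c\rceil$. The hypothesis of (b) holds for all large $n$. Apply (b) and (c), and let $z'\uparrow z$. ∎

The last theorem does not assume mergeability. It allows arbitrary side information, including the exact number of distinct elements read so far.

**Theorem 5.** *Every order-independent sampler satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E\{(K_n-n^c)^2\}}{n^c}\ge c^2 .$$

*For the staircase sampler with $g_j=j^{1-1/c}$, the ratio converges to $c^2$.*

*Proof.* Suppose $\mathbb E\{(K_n-n^c)^2\}\le\gamma^2n^c$ for all large $n$, where $\gamma>0$. Fix $0<\varepsilon<1/2$. Let $X$ contain each element of an $N$-set independently with probability $p\in[\varepsilon,2\varepsilon]$. All estimates below are for $N\to\infty$, uniformly in $p$.

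Since $|s^c-1|\le|s-1|$ for $s\ge0$,

$$\mathbb E\{(|X|^c-(pN)^c)^2\}\le(pN)^{2c-1}=o(N^c).$$

Also $\mathbb E\{|X|^c\}\le(pN)^c$. The triangle inequality in $L^2$ then gives

$$\mathbb E\{(|\mathsf S(X)|-(pN)^c)^2\}\le(\gamma^2+o(1))(pN)^c .$$

Let $\mu(p)$ and $v(p)$ be the mean and variance of $|\mathsf S(X)|$ conditional on the map $\mathsf S$. We obtain $\mathbb E\{\mu(p)\}\sim(pN)^c$ and $\mathbb E\{v(p)\}\le(\gamma^2+o(1))(pN)^c$.

Integrate the bound of Lemma 3 for $\mu'$ over $[\varepsilon,2\varepsilon]$, take expectations, and apply Cauchy–Schwarz:

$$(1+o(1))(2^c-1)(\varepsilon N)^c\le\frac{\gamma+o(1)}{\sqrt{1-2\varepsilon}}\int_\varepsilon^{2\varepsilon}(pN)^c\,\frac{dp}p=\frac{\gamma+o(1)}{c\sqrt{1-2\varepsilon}}\,(2^c-1)(\varepsilon N)^c .$$

So $\gamma\ge c\sqrt{1-2\varepsilon}$. Letting $\varepsilon\to0$ proves the lower bound.

For the staircase sampler, let $M\sim\mathrm{Bin}(n,n^{c-1})$ count the hash values that are at most $n^{c-1}$. If $L_n\ge n^c$, then $g_{L_n}\le n^{c-1}$ and $M\ge L_n$. If $L_n+1\le n^c$, then $g_{L_n+1}\ge n^{c-1}$ and $M\le L_n$. In all cases, therefore, $|L_n-n^c|\le|M-n^c|+1$. Hence $(L_n-n^c)/n^{c/2}$ has bounded fourth moments, and by Theorem 4(c) its second moment tends to $c^2$. ∎

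Finally, Broder's estimator [2] and the variance computation of [8] apply exactly to staircase samples.

**Corollary 2.** *Let $u=|A\cup B|\ge2$, let $J=|A\cap B|/u$, and let $\mathsf C=\mathsf T(\mathsf T(A)\cup\mathsf T(B))$. The estimator $\hat J=|\mathsf C\cap\mathsf T(A)\cap\mathsf T(B)|/|\mathsf C|$ satisfies*

$$\mathbb E\{\hat J\}=J,\qquad\mathbb V\{\hat J\}=J(1-J)\,\mathbb E\Big\{\frac{u-L_u}{(u-1)L_u}\Big\}.$$

*Proof.* The set $\mathsf C=\mathsf T(A\cup B)$ is uniform, and it is nonempty because $g_1=1$. By (1), the numerator of $\hat J$ equals $|\mathsf C\cap A\cap B|$. Given $|\mathsf C|$, this variable is hypergeometric, and both formulas follow. ∎

## Conclusions

A sample can grow with an unknown cardinality and remain exactly uniform. For a target of $n^c$ elements, a sampler that reads a stream without repetitions, and may depend on its order, needs only $\mathcal O(1)$ spare elements on average and never falls short. An order-independent sampler that discards anything must sometimes fall short. Its size deviates from the target by at least $(c-o(1))\,n^{c/2}$ in root mean square for infinitely many $n$, and the staircase sampler attains this constant.

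Two questions remain open. Theorem 1(a) assumes that the stored set is itself uniform; for arbitrary buffers we have determined the optimal tail exponent, but not the optimal mean. We also do not know whether Theorem 4(b) holds for every order-independent sampler, as the bound of Theorem 5 does.
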